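\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\def\R{\mathbb R}
\def\B{\mathcal B}
\def\S{\mathcal S}
\def\Q{\mathcal Q}
\def\Res{\mathcal R}
\def\conv{\mathord{\mbox{\sf conv}}}

\title{\bf One short proof for the inner and outer
approximation algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner and outer approximation algorithms of linear multiobjective
optimization compute a polytope by querying a separating oracle. In four
theorems, Csirmaz showed that both algorithms are correct and bounded the
number of calls: linearly for strong oracles, exponentially for weak ones.
We give a single short proof of all four. Write each answer of the oracle
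as a positive combination of vertices, or of facets, of the target
polytope. A comparison of signs shows that no two answers use the same set,
and the bounds follow. The proof needs no face lattice, relative interior,
or dual polytope, and it applies without change to unbounded polyhedra. We
also show that the exponential bound is exact up to an additive constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

We keep close to the terminology of \cite{csirmaz}, and quote its results
by their numbers in the arXiv version. The inner product of $x$ and $y$ is
written $x\cdot y$. A {\em positive combination} of a finite set $T$ of
vectors is a linear combination in which every element of $T$ has a
strictly positive coefficient. Polytopes are convex and bounded; unbounded
polyhedra are treated in Section \ref{subsec:unbounded}. Background on
polytopes can be found in \cite{ziegler}.

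\subsection{The MOLP problem}

A multiobjective linear program (MOLP) minimizes $p$ linear objectives over
a polyhedron. If $\Q\subseteq\R^p$ is the set of attainable objective
vectors, the task is to list the vertices and facets of
$\Q^+=\Q+\R^p_{\ge}$. Benson's algorithm \cite{benson} shrinks a polyhedron
onto $\Q^+$ from outside; a dual variant appears in \cite{els}. Csirmaz
\cite{csirmaz} reduced such methods to two skeletal algorithms, outer and
inner, which see their target only through an oracle, strong or weak. His
main results, Theorems 5--8, cover the four combinations. Together they
form Theorem \ref{thm:main} below.

\subsection{Points and halfspaces}\label{subsec:facts}

We represent the point $y\in\R^p$ by the vector $(y,1)$, and the halfspace
$\{y: h\cdot y\ge M\}$ by $(h,-M)$. Positive multiples represent the same
object. Thus a point is outside a halfspace exactly when their inner
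product is negative. A facet is identified with the halfspace defining it.

The proof uses two textbook facts \cite[Chapters 1--2]{ziegler}.
\begin{itemize}
\item[a)] A polytope is the convex hull of its vertices.
\item[b)] A polytope with non-empty interior is the intersection of its
facets, and each of its supporting halfspaces is a non-negative combination
of facets (Farkas' lemma).
\end{itemize}

\subsection{Earlier proofs}

For strong oracles the count is well known: every call finds a new vertex
or a new facet. See Emiris et al.\ \cite{emiris} and Theorems 5 and 7 of
\cite{csirmaz}.

For weak oracles the proofs known to us go through the faces of the target.
The closest earlier argument, and the shortest we know, is that of Hamel,
L\"ohne and Rudloff \cite[Theorem 4.5]{hlr} for the outer algorithm: each
cut exposes a face which the boundary points found later must avoid. The
dual algorithm gets a proof of its own; see also \cite[Theorem 15]{clw}.
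In \cite{csirmaz}, Theorem 6 uses the face exposed by the returned
halfspace, and Theorem 8, following \cite{els}, uses the face having the
returned point in its relative interior. In each case one shows that the
faces do not repeat, and then estimates their number. The two proofs are
separate, and it is left open there whether the weak oracles are dual.

\subsection{Our contribution}

For the inner algorithm the idea fits in three sentences. Write the
returned point as a positive combination of vertices of the target. All of
these vertices lie outside the queried halfspace. A later query contains
the returned point, hence one of these vertices, so its answer uses a
different set.

With the representation of Section \ref{subsec:facts}, the same comparison
of signs serves both algorithms and both kinds of oracle. The complete
proof consists of Proposition \ref{prop:sign} and the two paragraphs after
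Theorem \ref{thm:main}. It is still a pigeonhole argument, and for strong
oracles it reduces to the known one. The gain is that facial geometry
disappears and four cases become one. Section \ref{sec:remarks}, which the
proof does not use, contains extensions and a worst-case example.

Several ingredients are borrowed. Homogeneous coordinates were used for the
MOLP problem by Burton and Ozlen \cite{burton}, and by L\"ohne
\cite{loehne}, who observed that they put primal and dual algorithms on an
equal footing. The duality between a moving point and a moving hyperplane
is known from geometric probing \cite{dey}. Proving finiteness by showing
that no set of generators recurs is familiar from Wolfe's nearest point
algorithm \cite{wolfe}.

\section{Separating oracles}\label{sec:oracle}

Let $\B\subset\R^p$ be a polytope with non-empty interior. The following
are the four oracles of \cite[Definitions 1--4]{csirmaz}.

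\begin{definition}\label{def:plane}\rm
A {\it plane separating oracle} receives a halfspace $q$. It replies
``inside'' if $q$ contains $\B$. Otherwise it returns a point $a$ of $\B$
outside $q$. If the oracle is {\it strong}, $a$ is a vertex. If it is
{\it weak}, $a$ is at maximal distance from $q$.
\qed
\end{definition}

\begin{definition}\label{def:point}\rm
A {\it point separating oracle} receives a point $q$. It replies ``inside''
if $q$ is in $\B$. Otherwise it returns a halfspace $a$ containing $\B$ but
not $q$. If the oracle is {\it strong}, $a$ is a facet. If it is
{\it weak}, $a$ supports $\B$ at the point where the segment from $q$ to a
fixed interior point $o$ enters $\B$.
\qed
\end{definition}

We call $q$ the {\em query} and $a$ the {\em answer}; the reply ``inside''
does not count as an answer. The {\em generators} are the vertices of $\B$
for a plane oracle, and the facets of $\B$ for a point oracle. Every answer
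satisfies $q\cdot a<0$, and by a) or b) it is a positive combination of
some set $T$ of generators. Fix such a set, taking $T=\{a\}$ if the oracle
is strong, and call it the {\em support} of the call.

\begin{proposition}\label{prop:sign}
If a call has query $q$ and support $T$, then $q\cdot b<0$ for every
positive combination $b$ of $T$.
\end{proposition}

\begin{proof}
For a strong oracle this is just $q\cdot a<0$. A weak oracle moves $q$
until it touches $\B$. A point is moved toward $o$. A halfspace is
translated, which adds to it a multiple of $o=(0,\dots,0,1)$. In both cases
the final position is
$$
   z=q+\lambda o, \qquad \lambda>0,
$$
where $z\cdot a=0$, and both $z$ and $o$ are non-negative on every
generator. As $a$ is a positive combination of $T$, the vector $z$ vanishes
on $T$. Hence $q\cdot g=-\lambda\,o\cdot g\le0$ for all $g\in T$. At least
one of these inequalities is strict, because $q\cdot a<0$.
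\end{proof}

\section{Approximating algorithms}\label{sec:algorithms}

Both algorithms start from a polytope $\S_0=\S$ with non-empty interior.
No inclusion between $\S$ and $\B$ is assumed. A query is called
{\em final} once it has received the reply ``inside.''

\begin{algorithm}[Outer approximation]\rm
While the current polytope $\S_i$ has a non-final vertex, send one to a
point separating oracle. On an answer $a$, pass to $\S_{i+1}=\S_i\cap a$.
\qed
\end{algorithm}

\begin{algorithm}[Inner approximation]\rm
While the current polytope $\S_i$ has a non-final facet, send one to a
plane separating oracle. On an answer $a$, pass to
$\S_{i+1}=\conv(\S_i\cup\{a\})$.
\qed
\end{algorithm}

\begin{theorem}\label{thm:main}
For the outer algorithm let $\Res=\B\cap\S$, let $k$ be the number of
facets of $\B$, and $r$ the number of vertices of $\Res$. For the inner
algorithm let $\Res=\conv(\B\cup\S)$, let $k$ be the number of vertices of
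$\B$, and $r$ the number of facets of $\Res$.

Every run of either algorithm stops with $\Res$. It makes at most $k+r$
calls if the oracle is strong, and at most $2^k+r$ calls if it is weak.
\end{theorem}

\begin{proof}
Each answer $a$ is built into all later approximations, so $q'\cdot a\ge0$
for every later query $q'$. By Proposition \ref{prop:sign}, the call with
query $q'$ cannot have the same support as the call which returned $a$.
Thus the supports are distinct subsets of the $k$ generators. There are at
most $2^k$ of them, and at most $k$ if they are singletons.

In the outer algorithm $\Res\subseteq\S_i\subseteq\S$, so a final vertex of
$\S_i$ lies in $\Res$, and is therefore a vertex of $\Res$. In the inner
algorithm $\S\subseteq\S_i\subseteq\Res$, so a final facet of $\S_i$
contains $\Res$, and is therefore a facet of $\Res$. Final queries are not
repeated, hence ``inside'' occurs at most $r$ times, and the algorithm
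stops within the stated bound. At that moment all vertices of $\S_i$ lie in
$\Res$, or all facets of $\S_i$ contain $\Res$, respectively. By a) or b),
$\S_i=\Res$.
\end{proof}

\section{Remarks}\label{sec:remarks}

\subsection{Unbounded polyhedra}\label{subsec:unbounded}

Suppose $\B$ and $\S$ are polyhedra with non-empty interior which contain
no line. Replace each by the closed cone in $\R^{p+1}$ generated by its
points $(y,1)$. Read ``vertex'' as extreme ray, ``facet'' as facet of the
cone, and ``convex hull'' as sum of cones. Ideal vertices $(d,0)$ and the
ideal facet $(0,\dots,0,1)$, when present, are then counted in $k$ and $r$.

Fact a) holds for pointed polyhedral cones, and b) for full-dimensional
ones. The cone $\B$ has both properties. The cones $\S_i$ are pointed in
the outer algorithm and full-dimensional in the inner one, which is what
the proof needs. So both proofs above stand as written. Of course, a weak
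plane oracle is defined only on queries for which a farthest point exists.

Proposition \ref{prop:sign} needs only $o\cdot g\ge0$. Thus $o$ may also be
an ideal point of $\B$, as in \cite[Section V-A]{csirmaz}, and it may
change from call to call. More generally, the bound $2^k+r$ holds for any
separating oracle satisfying Proposition \ref{prop:sign}.

\subsection{Solving the MOLP problem}

Assume that $\Q$ is non-empty and each objective is bounded from below. For
$h\ge0$ let $y(h)$ minimize $(h\cdot y,y_1,\dots,y_p)$ lexicographically
over $\Q$. Adding a non-zero element of $\R^p_\ge$ to $y$ increases this
tuple, so $y(h)$ is also the unique lexicographic minimizer over $\Q^+$,
and hence a vertex of $\Q^+$.

Run the inner algorithm with $\B=\Q^+$ and $\S=y(0)+\R^p_\ge$, declaring
the ideal facet final. Every query has a normal $h\ge0$, so computing
$y(h)$ gives a strong oracle. By Theorem \ref{thm:main} and its proof, the
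result is $\Q^+$, and each call finds a new non-ideal vertex or confirms a
new non-ideal facet of $\Q^+$. Including $y(0)$, exactly one lexicographic
linear program is solved for each of them. This use of lexicographic
minimization is taken from \cite{bokler,csirmaz}.

\subsection{Duality of the weak oracles}\label{subsec:dual}

Let $\B$ be bounded again, with $o$ at the origin, and let
$\B^\circ=\{h: h\cdot y\le1 \mbox{ for all } y\in\B\}$. For a point
$y\notin\B$ put $\mu=\max\{h\cdot y: h\in\B^\circ\}>1$. The segment from
$y$ to the origin enters $\B$ at $y/\mu$. The halfspace
$\{x: h\cdot x\le1\}$ supports $\B$ there if and only if $h\in\B^\circ$ and
$h\cdot y=\mu$. This says that $h$ is a point of $\B^\circ$ at maximal
distance from the halfspace $\{x: x\cdot y\le1\}$. So the weak point oracle
of $\B$ and the weak plane oracle of $\B^\circ$ are polar to each other.
This is the probe duality of \cite{dey}, and it settles the question raised
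in \cite[Section II]{csirmaz}.

\subsection{The worst case}

The earlier proofs bound the number of weak answers by the number of faces
of $\B$. This finer estimate is not lost. In the notation of Proposition
\ref{prop:sign}, with $o$ fixed, let $Z\supseteq T$ be the set of
generators on which $z$ vanishes. If a later $z'=q'+\lambda'o$ had the same
zero set, then $z'\cdot a=z\cdot a=0$, giving
$q'\cdot a=(\lambda'/\lambda)\,q\cdot a<0$, which is impossible. Each $Z$
consists of the vertices of, or the facets through, a non-empty proper face
of $\B$. So there are no more answers than such faces, and in particular at
most $2^k-2$. This cannot be improved.

\begin{proposition}
For each $k\ge2$ and for either algorithm, there is a run with a weak
oracle in dimension $k-1$ which makes exactly $2^k-2+r$ calls.
\end{proposition}

\begin{proof}
Work in the hyperplane of $\R^k$ where the coordinates sum to $k^3$. Let
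$\B$ be the simplex of its non-negative points. Let $\S$ be the
permutohedron whose vertices are the rearrangements of $(1,2,\dots,k-1,L)$,
where $L=k^3-\binom k2>k-1$. For the inner algorithm $\Res=\B$ and $r=k$.

For a non-empty proper subset $I$ of $\{1,\dots,k\}$ consider
$$
  H_I=\Big\{y:\ \sum\nolimits_{i\in I}y_i\ge 1+2+\dots+|I|\Big\}.
$$
This halfspace contains $\S$. Its boundary meets $\S$ in a product of
permutohedra of dimensions $|I|-1$ and $k-|I|-1$, so it is a facet of $\S$.

Query these facets in order of non-decreasing $|I|$. The points of $\B$
farthest from $H_I$ are those vanishing on $I$. Let the oracle return the
one whose other coordinates all equal $k^3/(k-|I|)\ge k^2$. A later set $J$
is not a subset of $I$, so this answer lies in $H_J$. Hence $H_J$ is still
a facet when its turn comes, and the run is legal. Its $2^k-2$ answers
include all vertices of $\B$, and $k$ further calls confirm the facets.

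For the outer algorithm take polars about the center of $\B$, which is
interior to $\S$. Polarity turns facets into vertices and convex hulls into
intersections, and by Section \ref{subsec:dual} it turns the answers above
into valid answers of a weak point oracle.
\end{proof}

On the same input a strong oracle needs only $2k$ calls, so the exponential
gap between the two bounds of Theorem \ref{thm:main} does occur.

\end{document}
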